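# A Nemhauser–Trotter type kernel for the Slice Rank problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong crown reductions place all minimum vertex covers of a graph inside a set of at most twice the optimum size. We prove a counterpart for slice rank, the basis-free analogue of the vertex cover number of a partite hypergraph. For a tensor of order 3 and slice rank $R$, the linear forms occurring in minimum covers can span a space of dimension $\Omega(R^2)$. Nevertheless, over a field with $q>R^2$ elements there are at most $q^{4R}$ such forms.

It follows that restriction to random subspaces is a kernelization with one-sided error for deciding whether the slice rank is at most $r$. For order 3 the kernel has side length $4r+O(1)$ when $q>(r+1)^2$, and $O(r\log r)$ over every finite field. Over a fixed finite field its size is $O(r^3\log^3 r)$ bits, and the exponent 3 is optimal unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. For order $d\ge4$ we obtain side length $O(dr^{3/2})$ over every finite field.

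Over algebraically closed fields, slice rank $R$ is preserved exactly by a generic restriction to side length $4R$ for order 3, and to side length $\lfloor3dR^{3/2}\rfloor$ for order $d\ge4$.

*Keywords:* Slice rank; Nemhauser–Trotter theorem; Crown reductions; Kernelization

## 1. Introduction

Slice rank was introduced by Tao [19] in connection with the cap set problem. A tensor of order $d$ is a multilinear form $T:V_1\times\dots\times V_d\to\mathbb F$ on finite-dimensional spaces. Its slice rank $\operatorname{sr}(T)$ is the least number of terms in an expression of $T$ as a sum of products of a linear form in one argument and a multilinear form in the others. By [18], it is also the optimum of the following covering problem.

*Slice Rank:*

**Instance:** A tensor $T:V_1\times\dots\times V_d\to\mathbb F$.

**Feasible solution:** A *cover* of $T$, that is, a tuple of subspaces $L_i\subseteq V_i$ such that $T$ vanishes on $L_1\times\dots\times L_d$.

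**Goal:** To minimize the *size* $\sum_i\operatorname{codim}L_i$ of the cover.

If only coordinate subspaces are allowed, this is Minimum Vertex Cover in the $d$-partite hypergraph formed by the nonzero entries of $T$. In general, the role of the chosen vertices is played by the linear forms in the annihilators $L_i^\perp\subseteq V_i^*$. For $d=2$ the optimum is the matrix rank, while for $d=3$ the problem is NP-hard [4]. We study its parametrized version.

*Parametrized Slice Rank:*

**Parameter:** An integer $r\ge1$.

**Instance:** A tensor $T$ of order $d$ over a finite field $\mathbb F_q$, given by all its entries.

**Question:** Is $\operatorname{sr}(T)\le r$?

**Strong crown reductions:** The theorem of Nemhauser and Trotter [16] gives a kernel with $2k$ vertices for Vertex Cover. Chlebík and Chlebíková [7] related it to crown reductions and introduced strong crowns, which retain all optimal solutions. By their Theorem 6, the union of all minimum vertex covers has at most twice the weight of one such cover. They suggested applying the technique to problems of similar structure.

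There is a familiar obstacle at order 3: the union of all minimum vertex covers of a 3-uniform hypergraph can have quadratic size. Correspondingly, the crown kernel of Abu-Khzam [1] for $d$-Hitting Set has $O(k^{d-1})$ elements. The same obstacle is present for tensors. The forms occurring in minimum covers can span a space of quadratic dimension, and quadratically many coordinates can be needed to retain the slice rank (Theorem 5).

**Counting the forms in minimum covers:** We get past this obstacle by measuring the union itself instead of its span. A random hyperplane lowers the slice rank only if its equation belongs to this union. Hence a bound $q^m$ on the cardinality of the union gives a kernel of side length about $m$. For $d\ge3$ and $R\ge1$, put

$$
m(d,R,q)=\begin{cases}
4R & \text{if } d=3 \text{ and } q>R^2,\\
2R+5R\log_2R & \text{if } d=3 \text{ and } q\le R^2,\\
3dR^{3/2} & \text{if } d\ge4 .
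\end{cases}\tag{1}
$$

Our main result, Theorem 2, is that the minimum covers of a tensor of slice rank $R$ use at most $q^{m(d,R,q)}$ linear forms in each argument. For order 3 the proof rests on a Hall condition, the analogue of the inequality defining a crown.

**Earlier work on restrictions:** Karam [13], Briët and Castro-Silva [5], and the recent preprint [20] study how much rank survives when a tensor is restricted to subsets of coordinates. A kernel has to preserve the threshold exactly, and by Theorem 5 coordinate restrictions of subquadratic side length cannot do so in general.

For polynomials, Kazhdan and Polishchuk [15] initiated the study of the span of all minimum covers. For cubics, Polishchuk and Wang [17] showed that its largest possible dimension is quadratic in the slice rank. Flavi, Gesmundo, Oneto and Ventura [12] use generic restrictions to recognize cubics of small slice rank.

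The closest counting result is due to Karam [14]. Using sunflowers, he bounds the number of minimum covers of a tensor over a finite field in terms of $d$, $R$ and $q$. We count individual forms instead of whole covers. We are not aware of an earlier exact restriction theorem with subquadratic side length.

Section 2 treats spaces of bilinear forms, where strong crowns work without change. Section 3 reduces kernelization to counting, and Section 4 proves the counting theorem. Section 5 transfers the result to algebraically closed fields. Section 6 gives the kernel and the lower bounds.

**Preliminaries:** We also regard $T$ as a multilinear map $V_2\times\dots\times V_d\to V_1^*$, and write $T(z_2,\dots,z_d)$ for the form $T(\cdot,z_2,\dots,z_d)$. For subspaces $Z_i\subseteq V_i$, let $T\langle Z_2,\dots,Z_d\rangle$ be the span of these forms over all $z_i\in Z_i$.

Thus $(L_1,\dots,L_d)$ is a cover if and only if $T\langle L_2,\dots,L_d\rangle\subseteq L_1^\perp$. For a minimum cover,

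$$
T\langle L_2,\dots,L_d\rangle=L_1^\perp,\tag{2}
$$

since otherwise $L_1$ could be enlarged. Let $K_i(T)\subseteq V_i^*$ be the union of the spaces $L_i^\perp$ over all minimum covers of $T$. It always contains $0$.

## 2. Strong crowns for bilinear forms

Let $\mathcal A$ be a space of alternating bilinear forms on $V$. A subspace $L$ is *isotropic* if every form of $\mathcal A$ vanishes on $L\times L$. Let $vc(\mathcal A)$ be the least codimension of an isotropic subspace. If $\mathcal A$ is spanned by the forms $x_u\wedge x_v$ for the edges $uv$ of a graph $G$, then $vc(\mathcal A)$ is the vertex cover number of $G$ [3].

The following basis-free strong crown theorem is in essence the argument of Chermak and Delgado [6] for finite groups. We include it to show which statement has to be replaced at order 3.

**Theorem 1.** *There is a subspace $I\subseteq V$ of codimension at most $2vc(\mathcal A)$ that is contained in every isotropic subspace of maximum dimension.*

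**Proof.** For a subspace $U$, let $U^\circ$ be the space of vectors orthogonal to $U$ under all forms of $\mathcal A$. Put $f(U)=\dim U+\dim U^\circ$. Since $(U+W)^\circ=U^\circ\cap W^\circ$ and $(U\cap W)^\circ\supseteq U^\circ+W^\circ$, the function $f$ is supermodular. Its maximizers are therefore closed under intersection. Let $I$ be the smallest one. As $f(I^\circ)\ge f(I)$, we have $I\subseteq I^\circ$.

Let $L$ be isotropic of maximum dimension. The space $L'=I+(L\cap I^\circ)$ is isotropic. Since $L+I^\circ\subseteq(I\cap L)^\circ$,

$$
\dim L'=\dim L+f(I)-\dim(L+I^\circ)-\dim(I\cap L)\ \ge\ \dim L+f(I)-f(I\cap L).
$$

Hence $I\cap L$ also maximizes $f$, so $I\subseteq L$. Finally, $\dim I+\dim V\ge f(I)\ge f(L)\ge2\dim L$, which gives the bound on the codimension. □

## 3. Kernelization by random restrictions

**Definition 1.** A *random $N$-restriction* of a tensor over $\mathbb F_q$ is obtained as follows. For $i=1,\dots,d$, as long as $\dim V_i>N$, draw $\lambda\in V_i^*$ uniformly at random and replace $V_i$ by $\ker\lambda$. If $\lambda=0$, use an arbitrary hyperplane instead.

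Restriction never increases the slice rank. The next lemma bounds the probability of falling below a given threshold.

**Lemma 1.** *Let $R\ge1$. Suppose that $|K_i(S)|\le q^m$ for all $i$ and all tensors $S$ of order $d$ over $\mathbb F_q$ with $\operatorname{sr}(S)=R$. If $\operatorname{sr}(T)\ge R$, then a random $N$-restriction of $T$ has slice rank less than $R$ with probability at most $dq^{m-N}$.*

**Proof.** Let $S'$ be the restriction of a tensor $S$ to a hyperplane $\ker\lambda$ in its $i$th argument. A cover of $S'$ is a cover of $S$ of size greater by one, and its $i$th annihilator contains $\lambda$. Hence $\operatorname{sr}(S')\ge\operatorname{sr}(S)-1$, and equality implies $\lambda\in K_i(S)$.

If the slice rank falls below $R$, then at some step the current tensor $S$ has slice rank exactly $R$ and the drawn form belongs to $K_i(S)$. At a step with $\dim V_i=n$, this has probability at most $q^{m-n}$, whatever the earlier choices were. Summing over $n>N$ and over $i$ proves the lemma. □

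## 4. The union of all minimum covers

We first show that few forms can be generated from a small number of vectors belonging to a small cover. We then show that every form in a minimum cover is generated in this way.

### 4.1. Decomposition into cells

**Definition 2.** Fix integers $R,J\ge1$. An *array* is an element $z=(z_{ij})$ of $\Omega=V_2^J\times\dots\times V_d^J$, where $2\le i\le d$ and $1\le j\le J$. It is *admissible* if some cover $(L_1,\dots,L_d)$ of size at most $R$ satisfies $z_{ij}\in L_i$ for all $i,j$.

**Lemma 2.** *Over $\mathbb F_q$, the admissible arrays can be partitioned into classes $C$, with a subspace $P_C\subseteq V_1^*$ for each class, such that*

(i) *for all $j_2,\dots,j_d$, the form $T(z_{2j_2},\dots,z_{dj_d})$ is constant modulo $P_C$ as $z$ ranges over $C$;*

(ii) *$\sum_C|P_C|\le q^{(d-1)JR}$.*

**Proof.** A *cell of level $s$* consists of subspaces $P\subseteq V_1^*$ and $W_i\subseteq V_i$ for $2\le i\le d$, together with a coset $C$ of $W_2^J\times\dots\times W_d^J$ in $\Omega$, subject to two conditions:

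(a) $\dim P+\sum_i\operatorname{codim}W_i\le sR$.

(b) For every $z\in C$, we have $T(v_2,\dots,v_d)\in P$ whenever fewer than $s$ of the arguments $v_i$ are chosen from $z_{i1},\dots,z_{iJ}$, and every other argument $v_i$ is chosen from $W_i$.

The whole space $\Omega$, with $P=0$ and $W_i=V_i$, is a cell of level 0. We refine the cells level by level, discarding those without an admissible array.

Let $C$ be a cell of level $s$ containing an admissible array $z^*$. Fix a cover $(L_1,\dots,L_d)$ witnessing that $z^*$ is admissible, and put

$$
P'=P+L_1^\perp,\qquad W_i'=W_i\cap L_i .
$$

Split $C$ into cosets of $\prod_i(W_i')^J$. We claim that these cosets, with $P'$, are cells of level $s+1$. Condition (a) is clear.

For (b), only the case of exactly $s$ arguments chosen from $z\in C$ is new. Write each of them as $z_{ij}=z^*_{ij}+w_i$ with $w_i\in W_i$, and expand by multilinearity. In the term using $z^*$ in all $s$ places, every argument belongs to the corresponding $L_i$. This term therefore lies in $L_1^\perp$. Every other term uses $z^*$ in fewer than $s$ places and has its remaining arguments in the spaces $W_i$, so it lies in $P$. This proves the claim.

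We obtain disjoint cells of level $d-1$ containing all admissible arrays, and use them to define the classes. If $z,z'$ belong to one such cell, the same expansion shows that

$$
T(z_{2j_2},\dots,z_{dj_d})-T(z'_{2j_2},\dots,z'_{dj_d})\in P .
$$

This is (i). By (a),

$$
|P|\le q^{J\dim P}\le q^{(d-1)JR}\,q^{-J\sum_i\operatorname{codim}W_i}=q^{(d-1)JR}\,\frac{|C|}{|\Omega|}.
$$

Summing over the disjoint cells gives (ii). □

### 4.2. Short representations

We need a version of Flanders' lemma [11] that holds over every field. Estimates of this kind also occur in the comparison of slice rank with analytic rank [2].

**Lemma 3.** *Let $\mathcal M$ be a linear space of linear maps $X\to Y$, of maximum rank $y$. There are subspaces $X_0\subseteq X$ and $Y_0\subseteq Y$, with $\operatorname{codim}X_0\le2y$ and $\dim Y_0\le2y$, such that every map of $\mathcal M$ sends $X_0$ into $Y_0$.*

**Proof.** We use induction on $y$, the case $y=0$ being trivial. Choose $E\in\mathcal M$ of rank $y$. The maps of $\mathcal M$ induce maps $\ker E\to Y/\operatorname{im}E$. Let $y'$ be their maximum rank, attained by $E'\in\mathcal M$.

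In suitable bases there is a square submatrix of order $y+y'$ on which $E$ is $\operatorname{diag}(I_y,0)$ and $E'$ has lower right block $I_{y'}$. The corresponding minor of $sE+tE'$ is a binary form of degree $y+y'$. It is nonzero, since the coefficient of $s^yt^{y'}$ is 1.

At each of the points $(1:0)$, $(0:1)$ and $(1:1)$, the submatrix has rank at most $y$. The minor thus vanishes there with multiplicity at least $y'$. Hence $3y'\le y+y'$, that is, $y'\le y/2$. Apply induction to the induced maps and take the preimage in $Y$ of the resulting target space. This gives subspaces with both bounds at most $y+2y'\le2y$. □

**Lemma 4.** *Let $\beta:A\times B\to W$ be a bilinear map whose values span a space of dimension $s$. Every vector of that space is a sum of at most $3\sqrt s$ values of $\beta$.*

**Proof.** We use induction on $s$, starting from $s=0$. Let $s\ge1$, and let $y$ be the maximum rank of a map $\beta(a,\cdot)$.

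If $y\ge\frac23\sqrt s$, choose $a$ attaining $y$ and apply induction modulo $\beta(a,B)$. The remainder is one further value of $\beta$. This suffices, because

$$
3\sqrt s-3\sqrt{s-y}\ge\frac{3y}{2\sqrt s}\ge1 .
$$

Otherwise, Lemma 3 gives $B_0\subseteq B$ of codimension $c\le2y$ such that $\beta(A,B_0)$ spans a space $W_0$ of dimension at most $2y$. Let $b_1,\dots,b_c$ be a basis of a complement of $B_0$. Every vector in question has the form $\sum_j\beta(a_j,b_j)+w$ with $w\in W_0$. Since $W_0$ has a basis consisting of values of $\beta$, at most $4y<3\sqrt s$ values are needed. □

For order 3, the minimality of the cover gives much shorter representations.

**Lemma 5.** *Let $(L_1,L_2,L_3)$ be a minimum cover of a tensor $T$ of order 3. Let $H$ be the space of bilinear forms $T(v,\cdot,\cdot)|_{L_2\times L_3}$, where $v\in V_1$. Then $H\cong V_1/L_1$, and for all subspaces $A\subseteq L_2$ and $B\subseteq L_3$,*

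$$
\dim\{h\in H:\ h|_{A\times B}=0\}\ \le\ \dim(L_2/A)+\dim(L_3/B).\tag{3}
$$

**Proof.** By (2), the kernel of the map $V_1\to H$ is $L_1$. Let $L_1'$ be the preimage of the space on the left of (3). Then $(L_1',A,B)$ is a cover. If (3) failed, it would be smaller than $(L_1,L_2,L_3)$. □

Inequality (3) is the Hall condition mentioned in the introduction. We apply it to a tangent space of a variety of matrices of bounded rank. Such tangent spaces were used to construct slice decompositions by Cohen and Moshkovitz [8].

**Lemma 6.** *Let $(L_1,L_2,L_3)$ be a minimum cover, of size $R\ge1$, of a tensor $T$ over $\mathbb F_q$. Every $\lambda\in L_1^\perp$ can be written as*

$$
\lambda=\sum_{j=1}^JT(a_j,b_j),\qquad a_j\in L_2,\quad b_j\in L_3,
$$

*where*

(i) *$J=2$ if $q>R^2$;*

(ii) *$J=1+\lfloor\log_{4/3}R\rfloor$ for every $q$.*

**Proof.** Let $H$ be as in Lemma 5 and put $s=\dim H\le R$. We may assume $s\ge1$. Under the identification $H^*=L_1^\perp$, the form $T(a,b)$ is the evaluation $h\mapsto h(a,b)$.

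(i) For $a\in L_2$ and $b\in L_3$, define

$$
E_{a,b}:H\to L_3^*\oplus L_2^*,\qquad E_{a,b}h=\big(h(a,\cdot),\,h(\cdot,b)\big).
$$

It suffices to find an injective $E_{a,b}$. Its transpose is then surjective, so every $\lambda\in H^*$ equals $T(a,b')+T(a',b)$ for some $a',b'$.

Suppose that the maximum rank $p$ of these maps is less than $s$. Note that $p\ge1$. Among all triples $(a,b,h)$ with $\operatorname{rank}E_{a,b}=p$ and $E_{a,b}h=0$, choose one for which the bilinear form $h$ has the largest rank $\rho$. Then $\rho\ge1$. Put $E=E_{a,b}$. Choose a complement $H_1$ of $\ker E$ and a linear map $\pi:L_3^*\oplus L_2^*\to H_1$ with $\pi E|_{H_1}=\mathrm{id}$.

Take any $a'\in L_2$ and $b'\in L_3$, and put $E'=E_{a',b'}$. Define

$$
M(t)=\pi(E+tE')|_{H_1},\qquad \Delta(t)=\det M(t),
$$

$$
h(t)=\Delta(t)\,h-t\,\operatorname{adj}(M(t))\,\pi E'h .
$$

Both $\Delta(t)$ and $h(t)$ are polynomials of degree at most $p$. They satisfy $\Delta(0)=1$, $h(0)=h$ and $\pi(E+tE')h(t)=0$.

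At least $q-p$ values $t\in\mathbb F_q$ have $\Delta(t)\ne0$. For these values, $\pi(E+tE')$ has rank $p$, while $E+tE'=E_{a+ta',b+tb'}$ has rank at most $p$. The two maps therefore have the same rank and the same kernel. By the choice of $\rho$, it follows that

$$
(E+tE')h(t)=0\qquad\text{and}\qquad\operatorname{rank}h(t)\le\rho .\tag{4}
$$

The first expression in (4) has degree at most $p+1$. As $q>s^2\ge(p+1)^2>2p+1$, it vanishes identically. If $g\in H$ is the coefficient of $t$ in $h(t)$, we get

$$
Eg=-E_{a',b'}h .\tag{5}
$$

As $a',b'$ vary, the right side of (5) ranges over a space of dimension $2\rho$. In particular, $2\rho\le p$.

Every minor of order $\rho+1$ of $h(t)$ has degree at most $p(\rho+1)$. Since

$$
p(\rho+2)\le\tfrac12p(p+4)\le(p+1)^2<q,
$$

these minors also vanish identically, by (4).

Let $A\subseteq L_2$ and $B\subseteq L_3$ be the left and right kernels of $h$. Each has codimension $\rho$. Choose bases in which $h=\operatorname{diag}(I_\rho,0)$. Consider the minor of $h(t)$ obtained by bordering the first block with a row $\alpha\in A$ and a column $\gamma\in B$. Its coefficient of $t$ is $g(\alpha,\gamma)$. Hence $g$ belongs to

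$$
H'=\{f\in H:\ f|_{A\times B}=0\}.
$$

The space $H'$ does not depend on $a',b'$. By (5), $\dim E(H')\ge2\rho$. Moreover, $H'$ contains the nonzero element $h$ of $\ker E$. Thus $\dim H'\ge2\rho+1$, contrary to (3).

(ii) Let $H'\subseteq H$ be any subspace, and let $y$ be the maximum rank of the maps $H'\to L_3^*$ given by $h\mapsto h(a,\cdot)$, $a\in L_2$. By Lemma 3, a subspace of codimension at most $2y$ in $H'$ vanishes on $L_2\times B$, for some $B$ of codimension at most $2y$ in $L_3$. Now (3) gives $\dim H'-2y\le2y$.

Consequently, one condition $h(a,\cdot)=0$ reduces the dimension of $H'$ by at least a quarter. Starting from $H$ and repeating this $J$ times leaves dimension at most $(3/4)^JR<1$. The map $h\mapsto(h(a_j,\cdot))_{j\le J}$ is therefore injective, and its transpose gives the required representations. □

We can now combine the two parts.

**Theorem 2.** *Let $T$ be a tensor of order $d\ge3$ over $\mathbb F_q$ with slice rank $R\ge1$, and let $m(d,R,q)$ be given by (1). Then*

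$$
|K_i(T)|\le q^{m(d,R,q)}\qquad\text{for } i=1,\dots,d .
$$

**Proof.** By symmetry we may take $i=1$.

Let $d=3$. By Lemma 6, every $\lambda\in K_1(T)$ equals $\sum_{j\le J}T(z_{2j},z_{3j})$ for an admissible array $z$. By Lemma 2(i), the sums arising from one class $C$ lie in one coset of $P_C$. Hence $|K_1(T)|\le q^{2JR}$. For $q>R^2$ the exponent is $4R$. For arbitrary $q$ it is at most $2R+5R\log_2R$, since $\log_{4/3}R\le\frac52\log_2R$.

Let $d\ge4$ and put $J=\lfloor3\sqrt R\rfloor$. Take $\lambda\in L_1^\perp$ for a minimum cover $(L_1,\dots,L_d)$. Start with $Z_i=L_i$, so that $\lambda\in T\langle Z_2,\dots,Z_d\rangle$ by (2).

For $i=2,\dots,d$ in turn, regard $T$ as a bilinear map on $Z_i\times\bigotimes_{j\ne1,i}Z_j$. Its values span a space of dimension at most $R$. By Lemma 4, $\lambda$ is a sum of at most $J$ values. Replace $Z_i$ by the span of their first arguments. This preserves the membership $\lambda\in T\langle Z_2,\dots,Z_d\rangle$.

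At the end, the spaces $Z_i$ are spanned by the rows of an admissible array. By Lemma 2(i), the space $T\langle Z_2,\dots,Z_d\rangle+P_C$ depends only on the class $C$ of that array. It has at most $q^R|P_C|$ elements. Therefore

$$
|K_1(T)|\le q^{R+(d-1)JR}\le q^{3dR^{3/2}}. \qquad\square
$$

## 5. Applications

Theorem 2 holds over arbitrarily large finite fields, so it also has a geometric consequence.

**Theorem 3.** *Let $\mathbb F$ be an algebraically closed field, and let $T$ be a tensor of order $d\ge3$ over $\mathbb F$ with $\operatorname{sr}(T)\ge R\ge1$. Put $N=4R$ if $d=3$, and $N=\lfloor3dR^{3/2}\rfloor$ if $d\ge4$. For all tuples of linear maps $A_i:\mathbb F^N\to V_i$ in a nonempty Zariski open set, the tensor $T\circ(A_1,\dots,A_d)$ has slice rank at least $R$.*

**Proof.** We first show that if $\operatorname{sr}(S)=R$ and $n=\dim V_1>N$, then $K_1(S)\ne V_1^*$.

Suppose that this fails over $\overline{\mathbb F}_p$. Consider the algebraic set of pairs consisting of a cover of $S$ of size $R$ and a form $\lambda\in L_1^\perp$. One of its irreducible components, of dimension $e$ say, dominates $V_1^*$. It has a dense open subset $X$ on which all nonempty fibres have dimension $e-n$.

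Let $q>R^2$ range over powers of $p$ for which $S$ and $X$ are defined over $\mathbb F_q$. By the Lang–Weil estimates [10], $X$ has $(1+o(1))q^e$ rational points. Each fibre has $O(q^{e-n})$ rational points, uniformly in the fibre and in $q$. The rational points of $X$ thus give $\Omega(q^n)$ distinct forms $\lambda$.

The corresponding covers are minimum over $\mathbb F_q$, because they are minimum over its algebraic closure. By Theorem 2 there are at most $q^{m(d,R,q)}$ such forms. For $q>R^2$ this exponent is a constant smaller than $n$, which is a contradiction for large $q$.

For fixed $R$ and fixed dimensions, the assertion just proved is a first-order sentence about the field. It holds in $\overline{\mathbb F}_p$ for every $p$, and hence in every algebraically closed field by the Lefschetz principle.

Now restrict $T$ by one hyperplane at a time, until all dimensions are at most $N$. While the slice rank exceeds $R$, any hyperplane may be used. When it equals $R$, use the kernel of a form outside $K_i$. As in Lemma 1, the slice rank stays at least $R$. Choosing the $A_i$ to be surjections onto the resulting subspaces gives one suitable tuple.

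Finally, the tensors of slice rank less than $R$ form a closed set, since Grassmannians are complete. The set of suitable tuples is therefore open. □

In particular, over an algebraically closed field, a tensor of order 3 has slice rank at most $r$ if and only if all its pullbacks to side length $4r+4$ do. Set-theoretic equations for this one format thus yield such equations for every format.

## 6. Parametrized complexity and slice rank

Our algorithms use uniformly random field elements. We say that a reduction has *one-sided error* if it always maps positive instances to positive instances, and maps each negative instance to a negative instance with probability at least $\frac12$.

**Theorem 4.** *Let $d\ge3$ and $c\ge1$ be fixed integers. There is a randomized polynomial time algorithm which, given a tensor $T$ of order $d$ over $\mathbb F_q$ and an integer $r\ge1$, returns a restriction $T'$ of $T$ with all dimensions at most*

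$$
N=\lceil m(d,r+1,q)\rceil+c,
$$

*such that*

(i) *if $\operatorname{sr}(T)\le r$, then $\operatorname{sr}(T')\le r$;*

(ii) *if $\operatorname{sr}(T)>r$, then $\operatorname{sr}(T')>r$ with probability at least $1-dq^{-c}$.*

*For $d=3$ we have $N=4r+4+c$ if $q>(r+1)^2$, and $N=O(r\log r)$ for every $q$.*

**Proof.** Take a random $N$-restriction. It is computed by linear algebra, and (i) holds for every restriction. Part (ii) follows from Lemma 1 and Theorem 2 with $R=r+1$. □

The subspaces are chosen without looking at the entries of $T$, so the kernel is a linear function of the input. For order 3 and a fixed finite field it has $O(r^3\log^3r)$ bits.

**Corollary 1.** *For a fixed order and a fixed finite field, Parametrized Slice Rank has a randomized algorithm with bounded error whose running time is a polynomial in the input size plus $2^{O(r^2\log r)}$ for $d=3$, and plus $2^{O(r^{5/2})}$ for $d\ge4$.*

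**Proof.** Apply Theorem 4. Then test the at most $(r+1)^dq^{rN}$ tuples of subspaces of total codimension at most $r$. □

For the lower bounds we construct tensors whose smallest possible covers must be coordinate covers. The first step of the next proof is the leading term argument of Sawin and Tao [18].

**Lemma 7.** *Let $X_1,X_2,X_3$ be finite sets containing $\{1,\dots,r\}$, and put $D=\{(i,i,i):1\le i\le r\}$. Let $E\subseteq X_1\times X_2\times X_3$ consist of triples with pairwise distinct entries. Suppose that there are injective maps $w_k:X_k\to\mathbb R$ for which $w(e)=w_1(e_1)+w_2(e_2)+w_3(e_3)$ is zero on $D$ and positive on $E$. Then, over any field, the tensor*

$$
T=\sum_{e\in D\cup E}x_{e_1}y_{e_2}z_{e_3}
$$

*has slice rank at most $r$ if and only if the tripartite hypergraph $D\cup E$ has a vertex cover consisting of exactly one vertex from each triple of $D$.*

**Proof.** A vertex cover gives a coordinate cover of the same size. Conversely, let $(L_1,L_2,L_3)$ be a cover of size at most $r$.

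Choose a reduced echelon basis of each $L_k$ with respect to $w_k$. For each pivot $j$, the basis vector $u^k_j$ has coefficient 1 at $j$. Its other nonzero coefficients occur at non-pivots $i$ with $w_k(i)<w_k(j)$. Call $w_k(j)-w_k(i)$ the *drop* of such a coefficient. If a triple $e$ contributes to $T(u^1_{j_1},u^2_{j_2},u^3_{j_3})$, then $w(j_1,j_2,j_3)-w(e)$ is the sum of the drops in the positions where $e_k\ne j_k$.

If some $i\le r$ were a pivot in all three positions, only $(i,i,i)$ would contribute to $T(u^1_i,u^2_i,u^3_i)$, and this value would be 1. Hence every triple of $D$ contains a non-pivot. There are at most $r$ non-pivots in total, so there is exactly one in each triple of $D$, and there are no others.

Suppose that some basis vector has a nonzero coefficient outside its pivot. Choose such a coefficient $\gamma$ with the least drop $\delta$. By symmetry, let it be the coefficient at $i$ of $u^1_j$. Then $i\in\{1,\dots,r\}$, $j\ne i$, and $i$ is a pivot in positions 2 and 3. Also $w(j,i,i)=\delta$. Consider $T(u^1_j,u^2_i,u^3_i)$.

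A contributing triple from $E$ would have total drop less than $\delta$. It would therefore equal $(j,i,i)$, which is not in $E$. A contributing triple from $D$ has total drop $\delta$, so it differs from $(j,i,i)$ in exactly one position. It must be $(i,i,i)$. The value is thus $\gamma\ne0$, a contradiction.

All $L_k$ are therefore coordinate subspaces, and the non-pivots form the required vertex cover. □

**Lemma 8.** *Given a CNF formula $\Phi$ with $n$ variables and clauses of length two or three, one can construct in polynomial time a tensor $T_\Phi$ of order 3 with entries in $\{0,1\}$ such that, over every field, $\operatorname{sr}(T_\Phi)\le7n$ if and only if $\Phi$ is satisfiable.*

**Proof.** Use one index for each variable, and one for each pair $(\ell,k)$ of a literal $\ell$ and a position $k\in\{1,2,3\}$. Number these indices $1,\dots,r$, where $r=7n$.

Put $\sigma(\ell)=1$ for positive literals and $\sigma(\ell)=2$ for negative literals. For each $(\ell,k)$ choose a position $k'\notin\{k,\sigma(\ell)\}$. The *active* positions of a variable are 1 and 2, and those of $(\ell,k)$ are $k$ and $k'$. The set $E$ consists of the following triples, in which every new index is used only once.

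- For each $(\ell,k)$, a *link* with $(\ell,k)$ in position $k'$, the variable of $\ell$ in position $\sigma(\ell)$, and a new index in the remaining position.
- For each clause $\ell_1\vee\ell_2\vee\ell_3$, the triple $((\ell_1,1),(\ell_2,2),(\ell_3,3))$.
- For each clause $\ell_2\vee\ell_3$, the triple consisting of a new index, $(\ell_2,2)$ and $(\ell_3,3)$, in this order.

Give the index numbered $i$ weight $i$ in its active positions and weight $-2i$ in its third position. Give the new indices distinct weights in $(0,1)$. The hypotheses of Lemma 7 hold. Let $T_\Phi$ be the resulting tensor.

Given a satisfying assignment, select each variable in the position $\sigma(\ell)$ of its true literal $\ell$. Select $(\ell,k)$ in position $k$ if $\ell$ is true, and in position $k'$ otherwise. This covers $D\cup E$.

Conversely, take a vertex cover as in Lemma 7, and make a variable true exactly when it is selected in position 1. Every clause triple is covered by some $(\ell,k)$ selected in position $k$. Its link must then be covered by the variable of $\ell$ in position $\sigma(\ell)$. Hence $\ell$ is true. □

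**Theorem 5.**

(i) *Fix a finite field and $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, Parametrized Slice Rank for order 3 has no polynomial time reduction, deterministic or with one-sided error, to instances of any problem with $O(r^{3-\varepsilon})$ bits.*

(ii) *Over every field and for every $k\ge2$, there is a tensor $T$ of order 3 and slice rank $28k-13$ for which $K_1(T)$ contains $k^2$ distinct coordinate forms. Deleting any one of these coordinates lowers the slice rank.*

**Proof.** (i) Dell and van Melkebeek [9] proved that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, a polynomial time player cannot decide satisfiability of 3-CNF formulas with $n$ variables by sending $O(n^{3-\varepsilon})$ bits to an unbounded oracle. This holds even if the player is co-nondeterministic. Lemma 8 followed by the supposed reduction would give such a protocol, with the random choices made co-nondeterministically.

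(ii) Take the clauses

$$
a_1\vee s_1,\qquad \neg s_{i-1}\vee a_i\vee s_i\quad(1<i<k),\qquad \neg s_{k-1}\vee a_k .
$$

An assignment of $a_1,\dots,a_k$ extends to a satisfying assignment exactly when some $a_i$ is true. Add a second copy on primed variables, and all $k^2$ clauses $\neg a_i\vee\neg a'_j$. The resulting formula $\Phi$ has $4k-2$ variables and is unsatisfiable. By Lemma 8, $\operatorname{sr}(T_\Phi)>r=28k-14$.

Removing any one clause $\neg a_i\vee\neg a'_j$ makes the formula satisfiable. Deleting the new index of that clause from $T_\Phi$ gives the tensor of the smaller formula, whose slice rank is at most $r$. Thus $\operatorname{sr}(T_\Phi)=r+1$, and each of these $k^2$ coordinate forms occurs in a minimum cover. □

## 7. Concluding remarks

For graphs and for spaces of alternating forms, a strong crown confines all minimum covers to one part of linear size. For tensors of order 3 no such part need exist. Over large finite fields, however, the union of the minimum covers has no more elements than a space of linear dimension, and this suffices for kernelization.

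We have not proved a linear bound in two cases. For order 3 over small fields, Lemma 6(ii) loses a logarithmic factor. For order $d\ge4$, our argument uses minimality only through (2), and we do not know whether the exponent $3/2$ can be replaced by 1. The kernels are randomized and concern the decision version; a deterministic construction remains to be found. Since a random restriction destroys the coordinate structure, the method does not by itself give smaller kernels for Vertex Cover or Hitting Set.

## References

[1] F.N. Abu-Khzam, A kernelization algorithm for $d$-Hitting Set, J. Comput. System Sci. 76 (2010) 524–531.

[2] K. Adiprasito, D. Kazhdan, T. Ziegler, On the Schmidt and analytic ranks for trilinear forms, arXiv preprint, 2021.

[3] X. Bei, S. Chen, J. Guan, Y. Qiao, X. Sun, From independent sets and vertex colorings to isotropic spaces and isotropic decompositions: another bridge between graphs and alternating matrix spaces, in: Proceedings of ITCS, 2020.

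[4] M. Bläser, C. Ikenmeyer, V. Lysikov, A. Pandey, F.-O. Schreyer, On the orbit closure containment problem and slice rank of tensors, in: Proceedings of SODA, 2021.

[5] J. Briët, D. Castro-Silva, Random restrictions of high-rank tensors and polynomial maps, arXiv preprint, 2022.

[6] A. Chermak, A. Delgado, A measuring argument for finite groups, Proc. Amer. Math. Soc. 107 (1989) 907–914.

[7] M. Chlebík, J. Chlebíková, Crown reductions for the Minimum Weighted Vertex Cover problem, Discrete Appl. Math. 156 (2008) 292–312.

[8] A. Cohen, G. Moshkovitz, Structure vs. randomness for bilinear maps, in: Proceedings of STOC, 2021.

[9] H. Dell, D. van Melkebeek, Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses, J. ACM 61 (2014), Article 23.

[10] S. Lang, A. Weil, Number of points of varieties in finite fields, Amer. J. Math. 76 (1954) 819–827.

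[11] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962) 10–16.

[12] C. Flavi, F. Gesmundo, A. Oneto, E. Ventura, Polynomials of small slice rank and strength, arXiv:2509.12322.

[13] T. Karam, High-rank subtensors of high-rank tensors, arXiv preprint, 2022.

[14] T. Karam, Small sunflowers and the structure of slice rank decompositions, arXiv preprint, 2023.

[15] D. Kazhdan, A. Polishchuk, Linear subspaces of minimal codimension in hypersurfaces, arXiv:2107.08080.

[16] G.L. Nemhauser, L.E. Trotter, Vertex packings: structural properties and algorithms, Math. Programming 8 (1975) 232–248.

[17] A. Polishchuk, C. Wang, Linear subspaces in cubic hypersurfaces, arXiv:2206.09121.

[18] W. Sawin, T. Tao, Notes on the "slice rank" of tensors, blog post, 2016.

[19] T. Tao, A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound, blog post, 2016.

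[20] Linear-size coordinate subtensors for slice rank and partition rank, arXiv:2612.35562.
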